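\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\calL{\mathcal{L}}
\newcommand\EE{\mathbb{E}}
\newcommand\RR{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand\cost{\mathrm{cost}}
\newcommand\opt{\mathtt{opt}}
\newcommand\OPT{\mathtt{OPT}}
\newcommand\lp{\mathsf{lp}}

\title{Clustering in Two Metrics by Merging Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{aggregate clustering}, one set of $k$ centers must serve the same
clients under $T$ different metrics. Chakrabarty, Conroy, and Sarkar showed that
any finite approximation is NP-hard for $T\ge3$, and gave a $28$-approximation
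for sum-aggregate $k$-median for $T=2$.

We give a short proof of their approximation theorem, with factor $22$. A single
greedy scan turns the balls of each metric into a laminar family, and the linear
program is then rounded once. The proof also covers client weights, monotone
norm aggregators, and $(k,z)$-clustering.
\end{abstract}

\section{Introduction}

The $k$-median problem asks for $k$ facilities that minimize the total distance
from the clients to their nearest facilities. Constant-factor approximations
have been known for over two decades, and there are now many ways to obtain one
from the natural linear program~\cite{CGTS02,CL12,Swa16,KLS18}.

Sometimes one choice of facilities has to work for several notions of distance.
A city placing its pharmacies, for instance, may care about travel times on both
its daytime and its night bus network. Chakrabarty, Conroy, and
Sarkar~\cite{CCS25} introduced the following model of such decisions.

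\begin{definition}[Aggregate Clustering~\cite{CCS25}]
An instance consists of facilities $F$, clients $C$, an integer $1\le k\le|F|$,
and $T$ scenarios. Scenario $t$ has a metric\footnote{Distinct points may be at
distance zero. All numerical inputs are rational.} $d_t$ on $F\cup C$ and
nonnegative client weights $w_t$. For $S\subseteq F$ and an integer $z\ge1$, put
$d_t(j,S):=\min_{i\in S}d_t(i,j)$ and
\[
  \cost_z(d_t;S):=\Big(\sum_{j\in C}w_t(j)\,d_t(j,S)^z\Big)^{1/z}.
\]
Given an aggregator $\Psi:\RR_{\ge0}^T\to\RR_{\ge0}$, the $\Psi$-aggregate
$(k,z)$-clustering problem is to minimize
$\Psi(\cost_z(d_1;S),\dots,\cost_z(d_T;S))$ subject to $|S|=k$. The case $z=1$
is $\Psi$-aggregate $k$-median. Using the cost $\max_j w_t(j)d_t(j,S)$ instead
gives $\Psi$-aggregate $k$-supplier.
\end{definition}

For $T\ge3$, these problems have no finite-factor approximation unless
$\mathrm{P}=\mathrm{NP}$~\cite[Theorem~3]{CCS25}. The main positive result for
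general metrics is a $28$-approximation for sum-aggregate $k$-median when
$T=2$~\cite[Theorem~21]{CCS25}. That theorem and its extensions are our subject.
We do not revisit the hardness results or the parameterized algorithms
of~\cite{CCS25}.

\subsection{Our Findings}

\textbf{A short proof for two metrics.}
In Theorem~\ref{thm:main} we obtain a deterministic $22$-approximation for
sum-aggregate $k$-median when $T=2$. The original proof rounds an LP solution to
a half-integral one, and then to an integral one. Each of the two phases splits
facilities, filters clients, and analyzes its own proxy objective.

We replace both phases by one metric lemma and one standard rounding step. The
lemma (Lemma~\ref{lem:merge}) rests on the following observation:
\emph{two balls of fractional mass at least $1/2$ must intersect if they lie in
a common set of mass less than $1$.} We may therefore merge overlapping balls of
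this kind, smallest radius first, until their union has mass $1$, and no long
chain can form on the way. The merged sets are laminar. There is one such family
per metric, and a fractional solution can be rounded so as to respect two
laminar families at once. The only outside result we use is the textbook fact
behind that last step (Fact~\ref{fact:laminar}), which the original proof also
uses.

\medskip\noindent
\textbf{Other objectives.}
Our analysis bounds the tail of each client's distance to the open facilities,
so it applies equally to powers of distances. In Theorem~\ref{thm:general} we
get a factor of at most $22(1+\eps)$ for every $z$ and every monotone
homogeneous $\Psi$. This covers the extensions in~\cite[Remarks~22
and~23]{CCS25}, which give $28$ for norm aggregators and $O(1)$ for
$(k,z)$-clustering.\footnote{Monotonicity is used tacitly
in~\cite[Remark~22]{CCS25}. A fixed norm that is not monotone is still within a
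constant factor of the sum, so Theorem~\ref{thm:main} approximates it within a
constant depending on the norm.}

\paragraph*{Open Directions}
We have not optimized the constants. What is the least constant that can replace
$11$ in Lemma~\ref{lem:merge}? More broadly, is $k$-median with two metrics
strictly harder to approximate than $k$-median with one?

\subsection{Related Works}

The only earlier proof of the two-metric theorem that we know of is the one
in~\cite{CCS25}. It follows Swamy's algorithm for matroid median~\cite{Swa16},
which in turn builds on~\cite{CGTS02}. We keep the relaxation of~\cite{CCS25},
their insight that two laminar families are what make $T=2$ tractable, and their
use of Markov's inequality to control both scenarios simultaneously.

The closest earlier technique is that of Charikar and Li~\cite{CL12}, who round
the $k$-median LP in one randomized step guided by a laminar family. They build
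the family by filtering the clients, forming bundles of mass at least $1/2$, and
matching the bundles in pairs. Our threshold of $1/2$ comes from this line of
work. Deng, Li, and Rabani~\cite{DLR22} join two such structures in a flow
network to handle two time steps in a common metric. For fault-tolerant
$k$-median, Hajiaghayi, Hu, Li, Li, and Saha~\cite{HHL14} sample a vertex of a
polytope defined by two laminar families, just as Lemma~\ref{lem:round} does.
They also make a filtered collection of balls laminar by letting each ball
absorb the earlier sets that it meets. Merging components until they meet a
requirement is familiar from network design~\cite{GW95}. What we believe to be
new is that a stopping rule at mass $1$ keeps the merged sets small with no
filtering at all.

Distance guarantees that hold with a prescribed probability were obtained by
Harris, Li, Pensyl, Srinivasan, and Trinh~\cite{HLP18}, using iterated rounding
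in the style of~\cite{KLS18}. Recently, Etesami~\cite{Ete26} rounded a data
placement LP by routing a circulation through partitions at a sequence of radii.
These methods, like that of~\cite{CL12}, may well adapt to two metrics and give
smaller constants. Our proof needs no matching, iterated rounding, or hierarchy
of distance scales.

\section{Constant-factor approximations for two scenarios}

From now on $T=2$. We first treat the sum of two $k$-median costs, and then
turn to the other objectives. For $y\in\RR^F$ and $A\subseteq F$, we call
$y(A):=\sum_{i\in A}y(i)$ the \emph{mass} of $A$. A family of sets is
\emph{laminar} if any two of its members are disjoint or nested.

\subsection{\texorpdfstring{$22$-approximation for Aggregate $k$-Median}{22-approximation for Aggregate k-Median}}
\label{sec:median}

\paragraph*{Linear Programming Relaxation}
Let $y(i)$ be the extent to which facility $i$ is open, and $x_t(i,j)$ the
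extent to which it serves client $j$ in scenario $t$.
\begin{align}
  \text{minimize}\quad
  &\sum_{t=1}^2\sum_{j\in C}w_t(j)\sum_{i\in F}d_t(i,j)\,x_t(i,j)\notag\\
  &y(F)=k \tag{LP1}\label{lp1}\\
  &0\le x_t(i,j)\le y(i)\le1 &&\forall t,i,j \tag{LP2}\label{lp2}\\
  &\textstyle\sum_{i\in F}x_t(i,j)=1 &&\forall t,j \tag{LP3}\label{lp3}
\end{align}
Every set of $k$ facilities gives a feasible solution of the same cost, so the
LP value $\lp$ is at most the optimum $\opt$. Fix an optimal solution
$(x_1,x_2,y)$.

\paragraph*{Merging.}
This step sees only $y$ and one metric $d$. For $j\in C$ and $r\ge0$, let
$B(j,r):=\{i\in F:d(i,j)\le r\}$. Call a set \emph{heavy} if its mass is at
least $1/2$, and \emph{full} if its mass is at least $1$.

\begin{lemma}\label{lem:merge}
In polynomial time one can construct a laminar family $\calL$ of subsets of $F$
such that, for every heavy ball $B(j,r)$, some $A\in\calL$ satisfies
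\[
  A\subseteq B(j,11r)\qquad\text{and}\qquad y(A)\ge\min\{1,\,y(B(j,r))\}.
\]
\end{lemma}

\begin{proof}
We may lower $r$ to the largest distance from $j$ to a facility of $B(j,r)$, so
there are at most $|F||C|$ heavy balls to consider. Scan them in nondecreasing
order of radius. Maintain a collection of disjoint sets called \emph{blocks},
initially empty, by the following rule.
\begin{quote}
If $B(j,r)$ meets a full block, do nothing. Otherwise, merge $B(j,r)$ and all
the blocks that it meets into one new block.
\end{quote}
Let $\calL$ consist of all sets that are blocks at some time. The current blocks
are always disjoint, and each former block lies inside a current one, so $\calL$
is laminar.

Consider the step for $B(j,r)$. Every block is a union of heavy balls of radius
at most $r$. In a block that is not full, any two of these balls intersect,
since two disjoint ones would have total mass at least $1$. Such a block
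therefore has diameter at most $4r$. Only such blocks get merged, so a block
created in this step lies in $B(j,5r)$ and has diameter at most $10r$. Older
blocks were created at radii at most $r$, so they too have diameter at most
$10r$.

At the end of the step, $B(j,r)$ meets a block $A$ that is full or contains
$B(j,r)$. In either case $y(A)\ge\min\{1,y(B(j,r))\}$ and
$A\subseteq B(j,r+10r)$.
\end{proof}

\paragraph*{Rounding.}
Let $\calL_1$ and $\calL_2$ be the families that Lemma~\ref{lem:merge} gives for
$d_1$ and $d_2$. We round $y$ using the following standard fact. It combines the
total unimodularity of the incidence matrix of two laminar
families~\cite[Theorem~41.11]{Sch03}, the Hoffman--Kruskal theorem~\cite{HK56},
and the algorithmic Carath\'eodory theorem~\cite[Theorem~6.5.11]{GLS88}.

\begin{fact}\label{fact:laminar}
Let $P$ be the set of $v\in[0,1]^F$ obeying given integer lower and upper bounds
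on $v(A)$, for each $A$ in the union of two laminar families. Any rational point
of $P$ can be written, in polynomial time, as a convex combination of at most
$|F|+1$ integral points of $P$.
\end{fact}

\begin{lemma}\label{lem:round}
In polynomial time one can find a distribution on at most $|F|+1$ sets
$S\subseteq F$, each of size $k$, such that
$\Pr[S\cap A\ne\emptyset]=\min\{1,y(A)\}$ for all $A\in\calL_1\cup\calL_2$.
\end{lemma}

\begin{proof}
Adding $F$ to $\calL_1$ keeps it laminar. Apply Fact~\ref{fact:laminar} to the
point $y$, with the bounds $\lfloor y(A)\rfloor\le v(A)\le\lceil y(A)\rceil$,
and read the convex combination as a random set $S$. Then $|S|=y(F)=k$. If
$y(A)\ge1$, then $S$ always meets $A$. Otherwise $|S\cap A|\in\{0,1\}$, so
$\Pr[S\cap A\ne\emptyset]=\EE|S\cap A|=y(A)$.
\end{proof}

\paragraph*{Bounding the cost.}
Let $q_t(j,r):=\sum_{i:\,d_t(i,j)>r}x_t(i,j)$ be the fraction of client $j$ that
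travels farther than $r$ in scenario $t$. By \eqref{lp2} and \eqref{lp3}, the
ball $B(j,r)$ of the metric $d_t$ has mass at least $1-q_t(j,r)$. If
$q_t(j,r)\le1/2$, this ball is heavy. Lemma~\ref{lem:merge} then gives a set of
$\calL_t$ inside $B(j,11r)$ with mass at least $1-q_t(j,r)$, and by
Lemma~\ref{lem:round},
\begin{equation}\label{eq:tail}
  \Pr[d_t(j,S)>11r]\le q_t(j,r)\qquad\text{whenever }q_t(j,r)\le\tfrac12.
\end{equation}
For all other $r$, the probability is at most $1\le2q_t(j,r)$. Hence
\[
  \EE[d_t(j,S)]
  =11\int_0^\infty\Pr[d_t(j,S)>11r]\,dr
  \le22\int_0^\infty q_t(j,r)\,dr
  =22\sum_{i\in F}d_t(i,j)\,x_t(i,j).
\]
Multiplying by $w_t(j)$ and summing over $t$ and $j$ shows that the expected
cost of $S$ is at most $22\,\lp\le22\,\opt$. The algorithm returns the cheapest
of the at most $|F|+1$ sets. We have proved the following.

\begin{theorem}\label{thm:main}
Sum-aggregate $k$-median with two scenarios and arbitrary nonnegative client
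weights has a deterministic polynomial-time $22$-approximation.
\end{theorem}

\subsection{Generalizing to Other Objectives}

Fix an integer $z\ge1$. We assume that $\Psi$ is nondecreasing in each
coordinate, that $\Psi(\lambda u)=\lambda\Psi(u)$ for $\lambda\ge0$, and that
its values can be compared in polynomial time. We now need a single set that is
good in each scenario separately. Put
\[
  \lp_t:=\sum_{j\in C}w_t(j)\sum_{i\in F}d_t(i,j)^z\,x_t(i,j).
\]
As in~\cite[Claim~20]{CCS25}, we use Markov's inequality. Here it costs nothing
extra, because it is needed only at the radii covered by~\eqref{eq:tail}, where
we have a factor of $2$ to spare.

\begin{lemma}\label{lem:both}
Apply merging and rounding to any solution of \eqref{lp1}--\eqref{lp3}. One of
the resulting sets $S$ satisfies $\cost_z(d_t;S)\le11\,(2\,\lp_t)^{1/z}$ for
both $t\in\{1,2\}$.
\end{lemma}

\begin{proof}
The proof of \eqref{eq:tail} used only feasibility, so it still applies. We have
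\begin{align*}
  \lp_t&=\sum_{j\in C}w_t(j)\int_0^\infty q_t(j,r)\,zr^{z-1}\,dr,\\
  \big(\cost_z(d_t;S)/11\big)^z
  &=\sum_{j\in C}w_t(j)\int_0^\infty\mathbf{1}[d_t(j,S)>11r]\,zr^{z-1}\,dr.
\end{align*}
Write the first line as $a_t+b_t$ and the second as $X_t+Y_t$, where $a_t$ and
$X_t$ are the contributions of the pairs $(j,r)$ with $q_t(j,r)>1/2$. Then
$X_t\le2a_t$ always, and $\EE[Y_t]\le b_t$ by~\eqref{eq:tail}. The event
$Y_t>2b_t$ has probability less than $1/2$, since otherwise $\EE[Y_t]>b_t$. So
some $S$ has $Y_1\le2b_1$ and $Y_2\le2b_2$. For this $S$ we get
$X_t+Y_t\le2\,\lp_t$ for both $t$.
\end{proof}

It remains to choose the fractional solution. Let $\OPT$ be an optimal set, let
$\opt_t:=\cost_z(d_t;\OPT)$, and fix a rational $\eps>0$. The number $\opt_t^z$
is either zero or lies in $[m,|C|M]$, where $m$ and $M$ are the least and
greatest nonzero values of $w_t(j)d_t(i,j)^z$. By trying zero and the powers of
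$1+\eps$ in $[m,(1+\eps)|C|M]$, we can list polynomially many pairs
$(\beta_1,\beta_2)$, one of which has
$\opt_t^z\le\beta_t\le(1+\eps)\opt_t^z$ for both $t$.

For each pair, look for a solution of \eqref{lp1}--\eqref{lp3} obeying the
linear constraints $\lp_1\le\beta_1$ and $\lp_2\le\beta_2$. If there is one,
merge and round. Return the best of all the sets produced. For the correct pair,
$\OPT$ shows that the constraints are feasible, and Lemma~\ref{lem:both} gives a
set with $\cost_z(d_t;S)\le11(2+2\eps)^{1/z}\opt_t$ for both $t$. Monotonicity
and homogeneity of $\Psi$ now give the following.

\begin{theorem}\label{thm:general}
Let $\Psi$ be as above, and fix an integer $z\ge1$ and $\eps>0$. With two
scenarios and arbitrary nonnegative client weights, $\Psi$-aggregate
$(k,z)$-clustering has a deterministic polynomial-time approximation with factor
$11(2+2\eps)^{1/z}\le22(1+\eps)$. In particular, $\eps=1/4$ gives a factor below
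$28$ for every $z$.
\end{theorem}

\begin{remark}[Aggregate $k$-supplier]
The remaining result for $T=2$ is the $3$-approximation for
$k$-supplier~\cite[Theorem~12]{CCS25}. Its proof is already short, and for
completeness we restate it through Lemma~\ref{lem:round}, with the greedy
selection of~\cite{HS86,Ple87}. Ignore clients of weight zero in each scenario.
Guess the cost $\opt_t$ of $\OPT$ in scenario $t$ among the numbers
$w_t(j)d_t(i,j)$, and give client $j$ the $d_t$-ball of radius
$r_t(j):=\opt_t/w_t(j)$. Find $y\in[0,1]^F$ of total mass $k$ that makes all
these balls full; the indicator of $\OPT$ shows that one exists. Form $\calL_t$
by scanning the balls of scenario $t$ by nondecreasing radius, keeping each one
that is disjoint from those already kept. Every ball meets a kept ball of no
larger radius, and the set $S$ of Lemma~\ref{lem:round} meets every kept ball.
Thus $d_t(j,S)\le3r_t(j)$ for all $t$ and $j$.
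\end{remark}

\end{document}
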